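# Every Valid Error Bound Is a Compression Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-vacuous error bounds for deep networks usually compress or randomize the model. Recent work tries to avoid this step by measuring the complexity of the data distribution and of the loss. We prove that, up to a polynomial change in sample size, no valid bound does better than compression. Take any bound on $n$ samples that holds for all distributions and all learning algorithms. It is matched, for all models at once and up to any fixed additive error, by a derandomized PAC-Bayes bound on $O(n^2\ln|\mathcal Z|)$ samples, where $\mathcal Z$ is the data space. A transductive version needs $O(n^2)$ samples, regardless of $\mathcal Z$. For bounds with the usual Hoeffding confidence term, $n^2$ improves to $n$. These overheads are optimal. As a consequence, one joint complexity of distribution and loss determines, up to polynomial factors, how many samples are needed to certify any family of models. We also characterize the classes whose test error can be certified at a convergence rate.

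## 1 Introduction

The most basic guarantee for a trained model is a number, computed from the model and its training set, that provably exceeds its test error. For deep networks, non-vacuous guarantees were first obtained by passing to a stochastic or compressed version of the network (Dziugaite & Roy, 2017; Zhou et al., 2019; Lotfi et al., 2022).

A recent line of work asks whether this detour is needed. Than & Phan (2025) and the manuscript *A Tight Error Bound for Deep Learning via Distribution and Loss Complexity* (henceforth TEB) leave the model untouched. They partition the data space and pay only for the behavior of the distribution and the loss on its areas. The bound of TEB is not valid for trained models (Remark 1), but the questions behind it remain. Can some valid bound certify models that no compression argument can? Which joint complexity of distribution and loss decides whether a model can be certified?

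These questions concern all possible bounds. A bound may inspect the weights, test the geometry of the data, or retrain the model. We answer them using only the fact that the bound is valid.

We make three contributions.

- **Universality.** Every valid bound is matched by a compression bound with polynomially more samples (Theorems 3.1 and 3.2). A corrected partition bound is universal in the same sense.
- **The exact price.** For failure probability $\delta$, the required sample size is of order $n^2\ln|\mathcal Z|/\ln(1/\delta)$. In the transductive version it is of order $n^2/\ln(1/\delta)$ (Theorem 5.1).
- **Characterizations.** We identify the complexity that governs certification (Theorem 3.3). For binary losses, a convergence rate is possible exactly for countable unions of VC classes (Theorem C.1).

The main tool is an inequality that turns uniform convergence under one distribution into upper envelopes that hold at every point (Theorem 4.1).

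## 2 Related Work

*Frameworks for generalization:* Robustness bounds control the variation of the loss on the areas of a fixed partition (Xu & Mannor, 2012; Kawaguchi et al., 2022). Derandomized PAC-Bayes bounds compare a model with a stochastic surrogate (Neyshabur et al., 2018). Recent certificates for unmodified networks use unlabeled or held-out data (Bazinet et al., 2026; Göring et al., 2026). Blum & Langford (2003) showed that several classical bounds are instances of one transductive description-length bound. Priors that depend on a double sample also underlie conditional mutual information bounds (Steinke & Zakynthinou, 2020; Grünwald et al., 2021). These unifications treat known bounds one at a time. To our knowledge, none of these frameworks has been shown to capture every valid bound.

*Converse results:* Learnability implies compression (Board & Pitt, 1992; David et al., 2016). There the learner chooses the model, whereas a bound must handle whichever model it is given. Livni & Moran (2020) showed that PAC-Bayes bounds for thresholds must depend on the size of the domain. Gastpar et al. (2024) ruled out uniformly tight bounds in overparameterized settings. Closest to us, Gollakota et al. (2023) showed that testable learning under a fixed distribution implies uniform convergence with quadratically more samples. Our Lemma B.2 adapts their argument. The new step leads from uniform convergence to a small family of surrogates that serves all distributions.

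## 3 Error Bounds

We first define validity and three compression bounds. We then show that each of the three is universal.

### 3.1 Preliminaries

The data space $\mathcal Z$ is countable, which covers digital data and avoids measurability questions. The model class $\mathcal H$ is any nonempty set, and the loss is $\ell:\mathcal H\times\mathcal Z\to[0,1]$.

*Notations:* For a distribution $Q$, write $F(Q,h)=\mathbb E_{z\sim Q}\,\ell(h,z)$. For a function $g$ on $\mathcal Z$, write $F(Q,g)=\mathbb E_{z\sim Q}\,g(z)$. A sample used in place of $Q$ stands for its empirical distribution. When $\mathcal Z$ is finite, $D=\ln|\mathcal Z|$.

**Definition 1.** A function $B:\mathcal Z^n\times\mathcal H\to[0,\infty)$ is a *$\delta$-valid bound* if, for every distribution $P$,
$$\Pr_{S\sim P^n}\big(F(P,h)\le B(S,h)\ \text{ for all }h\in\mathcal H\big)\ge1-\delta .$$

This is equivalent to validity for every distribution and every learning algorithm, since an algorithm may return a violating model whenever one exists. The definition covers VC, norm-based, Rademacher and sample compression bounds. A bound proved for one deterministic algorithm is covered by setting $B=1$ on all other models.

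*Remark 1.* The computable bound of TEB (Theorem 3.2 there) is stated for any model that may depend on $S$, but it is not valid. Let $P$ be uniform on $200n$ points, split into 200 equal areas. Let $h$ have loss 0 on $S$ and loss 1 elsewhere. Then $F(P,h)\ge0.995$, while that bound, with the parameters of its experiments, tends in probability to a limit below $0.1$. The gap is in Equation (26) of TEB, which treats the training points as i.i.d. after conditioning on $h$.

In the three bounds below, $S^+$ is a training set of size $m$ and $\beta\in(0,1)$ is the failure probability.

**Dictionary bound.** A *dictionary* $\mathcal G$ is a finite set of functions $\mathcal Z\to[0,1]$, fixed before seeing data. Define
$$\Delta(h,g)=\sup_{z}\,[\ell(h,z)-g(z)],\qquad R_{\mathcal G}(Q,h)=\min_{g\in\operatorname{conv}\mathcal G}\,[F(Q,g)+\Delta(h,g)].$$
The *envelope* $g+\Delta(h,g)$ lies above the loss of $h$ everywhere, so $R_{\mathcal G}(Q,h)\ge F(Q,h)$. The bound is
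$$B_{\mathcal G}(S^+,h)=R_{\mathcal G}(S^+,h)+r_1,\qquad r_1=\sqrt{\frac{\ln(|\mathcal G|/\beta)}{2m}}.\tag{1}$$
Up to a lower-order logarithm, this is a derandomized PAC-Bayes bound with a uniform prior, in which the KL divergence is replaced by its largest value $\ln|\mathcal G|$.

**Partition bound.** Let $\Pi$ be a finite family of partitions, each with at most $K$ areas. Let $m_i$ count the training points in area $\mathcal Z_i$. The bound is
$$B_\Pi(S^+,h)=\min_{\Gamma\in\Pi}\sum_{\mathcal Z_i\in\Gamma}\frac{m_i}{m}\sup_{z\in\mathcal Z_i}\ell(h,z)+r_2,\qquad r_2=\sqrt{\frac{\ln(2^K|\Pi|/\beta)}{2m}}.\tag{2}$$
Unlike the bound of TEB, it uses the worst loss in each area and pays for the choice of partition.

**Paired bound.** A *paired dictionary* of complexity $L$ assigns to every $S^+,S'\in\mathcal Z^m$ a dictionary $\mathcal G(S^+,S')$ of size at most $e^L$. The assignment must be unchanged when the $i$-th points of $S^+$ and $S'$ are swapped, for any $i$. The bound is
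$$B_{\rm pair}(S^+,h)=\sup_{S'\in\mathcal Z^m}\ \min_{g\in\operatorname{conv}\mathcal G(S^+,S')}\Big[F(S^+,g)+\max_{z\in S'}\big(\ell(h,z)-g(z)\big)\Big]+r_3+\frac1{\sqrt m},\tag{3}$$
where $r_3=\sqrt{2(L+\ln(2/\beta))/m}$. This is the transductive form of (1). Because of the supremum, it depends only on the model and the training set.

All three bounds are $\beta$-valid for every choice of dictionary or partitions, by standard arguments (Lemma B.1).

### 3.2 Main Results

Let $B$ be any $\delta$-valid bound on $n$ samples. For an integer $N\ge n$, put
$$\varepsilon_N=\frac nN+\frac1{\sqrt N},\qquad \delta_N=1.2\,\delta\,e^{n^2/(2N)}.$$
Below, $S^+\sim P^m$ with $m\ge n$, and $S$ consists of its first $n$ points. The proofs are in Appendix A.

**Theorem 3.1** (Universality). *Let $\mathcal Z$ be finite.*

*(a) There is a dictionary $\mathcal G$, depending only on $\ell$, $B$ and $N$, with $\ln|\mathcal G|\le(n+N-1)D$ and the following property. For every $P$, with probability at least $1-\delta_N$,*
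$$R_{\mathcal G}(P,h)\le B(S,h)+\varepsilon_N\quad\text{for all }h\in\mathcal H.\tag{4}$$
*Consequently, with probability at least $1-\delta_N-\beta$,*
$$B_{\mathcal G}(S^+,h)\le B(S,h)+\varepsilon_N+2r_1\quad\text{for all }h\in\mathcal H.\tag{5}$$

*(b) For every $\eta\in(0,1]$ there is a family $\Pi$ with $K\le1+1/\eta$ and $\ln|\Pi|\le\lceil (D+1)/(2\eta^2)\rceil\ln|\mathcal G|$ such that, for every $P$, with probability at least $1-\delta_N-\beta$,*
$$B_\Pi(S^+,h)\le B(S,h)+\varepsilon_N+3\eta+2r_2\quad\text{for all }h\in\mathcal H.$$

Several features of this result deserve comment.

- *Arbitrary bounds cost a square.* The choice $N=\lceil(n+2/\varepsilon)^2\rceil$ gives $\varepsilon_N\le\varepsilon$ and $\delta_N\le2\delta$. For fixed accuracy and confidence, $m=O(n^2D)$ samples suffice in (5).
- *The usual confidence term removes the square.* Suppose $A(S,h)+c\sqrt{\ln(1/\delta)/n}$ is $\delta$-valid for every $\delta$. For $\varepsilon\le1$, take $N=\lceil n/\varepsilon^2\rceil$ and apply the theorem at level $\delta e^{-n^2/(2N)}$. This raises the bound by at most $c\varepsilon$, and gives $\varepsilon_N\le2\varepsilon$ and failure probability $1.2\delta$ in (4). Now $m=O(nD)$ suffices.
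- *The size of the model class plays no role.* There may be $2^{|\mathcal Z|}$ binary loss functions, yet $\ln|\mathcal G|$ is only logarithmic in $|\mathcal Z|$. The comparison (5) also covers models trained on all of $S^+$.
- *One prior serves many bounds.* Given countably many valid bounds, mix the uniform priors on their dictionaries with weights $1/(j(j+1))$. This adds only $\ln(j(j+1))$ to the KL divergence needed for the $j$-th bound. Thus a single PAC-Bayes bound competes with all computable valid bounds.

*Proof sketch.* The proof has three steps.

1. Apply the validity of $B$ to the empirical distribution of $n+N$ points. This shows that on a fresh sample of size $N$, no model has average loss much above $B(S,h)$.
2. Fix $h$, and replace the fresh points one at a time by points where the current surrogate most underestimates the loss of $h$. A telescoping sum shows that some surrogate along the way yields a good envelope.
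3. That surrogate is a mixture of functions, each named by $n+N-1$ data points. These functions form the dictionary. □

The factor $D$ is the cost of naming a data point. A paired dictionary can name points by their position in the double sample, which removes this cost.

**Theorem 3.2** (No dependence on the data space). *Let $\mathcal Z$ be countable and $n\le N\le m$. There is a paired dictionary of complexity $L=N\ln(17m/N)$ such that, for every $P$, with probability at least $1-\delta_N-\beta$,*
$$B_{\rm pair}(S^+,h)\le B(S,h)+\varepsilon_N+3r_3\quad\text{for all }h\in\mathcal H.$$

For fixed accuracy and confidence, $m=O(N)$ suffices. So **every bound with a Hoeffding confidence term is matched by a compression bound with a constant factor more data**, whatever the dimension of the data and the size of the model.

We next identify the joint complexity of distribution and loss. A *task* $\mathcal A$ is any set of pairs $(P,h)$ on which we want a bound to be tight. Let $n(\mathcal A,\varepsilon)$ be the least sample size at which some $0.1$-valid bound satisfies
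$$\Pr_{S\sim P^n}\big(B(S,h)\le F(P,h)+\varepsilon\big)\ge0.9\quad\text{for every }(P,h)\in\mathcal A.$$
The *envelope complexity* of the task is the covering quantity
$$C(\mathcal A,\varepsilon)=\min\big\{\ln|\mathcal G| : R_{\mathcal G}(P,h)\le F(P,h)+\varepsilon\ \text{ for all }(P,h)\in\mathcal A\big\}.$$
Its definition mentions neither samples nor bounds.

**Theorem 3.3** (Characterization). *For finite $\mathcal Z$, every task $\mathcal A$ and every $\varepsilon>0$,*
$$n(\mathcal A,2\varepsilon)\le\Big\lceil\frac{2\,(C(\mathcal A,\varepsilon)+\ln10)}{\varepsilon^2}\Big\rceil,\qquad C(\mathcal A,2\varepsilon)\le2D\Big(n(\mathcal A,\varepsilon)+\frac2\varepsilon\Big)^2.$$

Hence certification needs a number of samples polynomial in $D$ and $1/\varepsilon$ exactly when the envelope complexity is polynomial in them.

Envelopes also give more than the original bound did. TEB emphasizes the local errors $a_i(h)=F(P_i,h)$, where $P_i=P(\cdot\mid\mathcal Z_i)$. Any tight bound on the overall error yields certificates for these errors that are tight on average, even if it is itself vacuous under each $P_i$.

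**Corollary 1** (Local errors and distribution shift). *On the event (4), suppose that $B(S,h)\le F(P,h)+\varepsilon$. Then for every partition, summing over areas of positive probability,*
$$\sum_iP(\mathcal Z_i)\,\big|R_{\mathcal G}(P_i,h)-a_i(h)\big|\le\varepsilon+\varepsilon_N .$$
*Moreover, $R_{\mathcal G}(P',h)\le F(P',h)+\kappa(\varepsilon+\varepsilon_N)$ for every distribution $P'\le\kappa P$.*

## 4 An Envelope Inequality for Empirical Processes

The results above rest on the following construction. Fix $b:\mathcal H\to[0,\infty)$ and $N\ge1$. For a tuple $w=(w_1,\dots,w_k)$ of points, define
$$V(w)=\sup_{h\in\mathcal H}\Big[\sum_{i=1}^k\ell(h,w_i)-Nb(h)\Big].$$
For $w\in\mathcal Z^{N-1}$, let
$$g_w(z)=V(w,z)-V(w).\tag{6}$$
Since the loss lies in $[0,1]$, so does $g_w$. The function $g_w$ does not depend on the order of $w$ or on any distribution.

**Theorem 4.1.** *Let $Q$ be a distribution, and set*
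$$\phi=\mathbb E_{T\sim Q^N}\sup_{h\in\mathcal H}\,[F(T,h)-b(h)].$$
*For every $h\in\mathcal H$ and every finite nonempty $Y\subseteq\mathcal Z$, there are $0\le j<N$ and points $e_1,\dots,e_j\in Y$ such that $g=\mathbb E_{T\sim Q^{N-1-j}}\,g_{(e_1,\dots,e_j,T)}$ satisfies*
$$F(Q,g)+\max_{z\in Y}\,[\ell(h,z)-g(z)]\le b(h)+\phi.\tag{7}$$

*Remark 2.* Uniform convergence is well known to give small covers in $L_1(Q)$. Such a cover may be wrong on a set of small $Q$-measure. That is not enough for a valid bound, because the true distribution may concentrate on that set. Inequality (7) controls every point of $Y$, including those outside the support of $Q$, and loses no constant factor.

*Remark 3.* With $b(h)=F(Q,h)$, the theorem is a quantitative converse to the bracketing proof of uniform convergence. Qualitative converses are due to Adams & Nobel (2012) for VC classes and to van Handel (2013) for universal Glivenko–Cantelli classes. Those results need convergence under all distributions. Our potential is a random playout in the sense of Rakhlin et al. (2012), and a related potential appears in Goel et al. (2023). The points $e_i$ play the role of fingerprints in the container method (Kleitman & Winston, 1982).

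## 5 Tightness

Taking $N=\lceil n^2/\ln(1/\delta)\rceil$ in Section 3 gives $\delta_N\le1.2\sqrt\delta$. If $e^{-n/160}\le\delta\le1/2$, it also gives $\varepsilon_N\le0.02$. The resulting sample sizes are $O(n^2D/\ln(1/\delta))$ for (1) and $O(n^2/\ln(1/\delta))$ for (3). One example shows that both are optimal throughout this range of $\delta$.

For a distribution $\rho$ on functions, write $g_\rho=\mathbb E_{g\sim\rho}\,g$.

**Theorem 5.1.** *Let $e^{-n/160}\le\delta\le1/2$, let $K=\lfloor n^2/(160\ln(1/\delta))\rfloor$, and let $q\ge n^4$ be prime. There are a data space of size $Kq^2$, a class with binary loss, a distribution $P$ and a $\delta$-valid bound $B$ on $n$ samples with the following properties.*

*(a) With probability at least $1-1/n$ under $P$, we have $B(S,h)=1/4$ for all $h$.*

*(b) For every prior $\pi$ on functions $\mathcal Z\to[0,1]$, there is a model $h$ such that every $\rho$ with $F(P,g_\rho)+\Delta(h,g_\rho)\le3/4$ has $\mathrm{KL}(\rho\|\pi)\ge KD/25$.*

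*(c) If $m\le K/20$, every paired bound exceeds $3/4$ for some $h$, with probability at least $0.9-\beta/2$.*

Part (b) allows any prior, even one that depends on $P$. In particular, a dictionary with $R_{\mathcal G}(P,h)\le3/4$ for all $h$ has $\ln|\mathcal G|\ge KD/25$. Making $r_1\le3/4$ then requires $m=\Omega(KD)$. It also follows that neither the square nor the factor $D$ can be removed from Theorem 3.3.

The bound $B$ in this example looks for colliding pairs of training points inside the $K$ areas of a partition. The quantity $\sum_i(n_i/n)^2$ of TEB is a pair statistic of the same kind. Such statistics can indeed beat compression, but by at most a quadratic factor relative to (3), and only at the expense of confidence.

## 6 Conclusion

Every valid error bound can be matched by a union bound over short descriptions of envelopes, and we determined the worst-case cost of doing so. The joint complexity of distribution and loss is the length of those descriptions. A partition bound is universal once it uses the worst loss in each area and pays for its partition.

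The results have limitations. They compare bounds at different sample sizes and give no new numerical certificate for a specific network. The surrogates need not be networks, and evaluating them requires optimization over $\mathcal H$. For image data, $nD$ can exceed the number of parameters, so Theorem 3.2 is the informative statement there. Finally, the partition bound costs one more factor of $D$ than the dictionary bound, and we do not know whether this is necessary.

## References

- T. Adams and A. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 2012.
- M. Bazinet, V. Zantedeschi and P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
- G. Benedek and A. Itai. Nonuniform learnability. *JCSS*, 1994.
- A. Blum and J. Langford. PAC-MDL bounds. *COLT*, 2003.
- R. Board and L. Pitt. On the necessity of Occam algorithms. *Theoretical Computer Science*, 1992.
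- O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.
- G. K. Dziugaite and D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.
- M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024.
- S. Goel, S. Hanneke, S. Moran and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- A. Gollakota, A. Klivans and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.
- N. Göring, S. Zhang, B. DeMoss and A. Louis. Escaping parameter space: Tight generalization bounds via representation quality. arXiv:2610.23729, 2026.
- P. Grünwald, T. Steinke and L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information. *COLT*, 2021.
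- K. Kawaguchi, Z. Deng, K. Luh and J. Huang. Robustness implies generalization via data-dependent generalization bounds. *ICML*, 2022.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- S. Lotfi et al. PAC-Bayes compression bounds so tight that they can explain generalization. *NeurIPS*, 2022.
- C. Mallows. An inequality involving multinomial probabilities. *Biometrika*, 1968.
- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.
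- TEB. A tight error bound for deep learning via distribution and loss complexity. Manuscript.
- K. Than and D. Phan. Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. Preprint, 2025.
- R. van Handel. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, 2013.
- H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 2012.
- W. Zhou, V. Veitch, M. Austern, R. Adams and P. Orbanz. Non-vacuous generalization bounds at the ImageNet scale. *ICLR*, 2019.

## A Proofs

### A.1 The Envelope Inequality

*Proof of Theorem 4.1.* For $j=0,\dots,N-1$, having chosen $e_1,\dots,e_j$, define
$$g^j=\mathbb E_{T\sim Q^{N-1-j}}\,g_{(e_1,\dots,e_j,T)},\qquad \Delta_j=\max_{z\in Y}\,[\ell(h,z)-g^j(z)],$$
and let $e_{j+1}\in Y$ attain the maximum. Put
$$v_j=\mathbb E_{T\sim Q^{N-j}}V(e_1,\dots,e_j,T),\qquad u_j=\mathbb E_{T\sim Q^{N-1-j}}V(e_1,\dots,e_j,T),$$
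for $j\le N$ and $j<N$ respectively. By (6) and the symmetry of $V$,
$$v_j=u_j+F(Q,g^j),\qquad v_{j+1}=u_j+g^j(e_{j+1}).$$
Subtracting these identities gives
$$F(Q,g^j)+\Delta_j=v_j-v_{j+1}+\ell(h,e_{j+1}).$$
We have $v_0=N\phi$. Using $h$ in the supremum that defines $V$, we also have $v_N\ge\sum_{i=1}^N\ell(h,e_i)-Nb(h)$. Therefore
$$\sum_{j=0}^{N-1}\big[F(Q,g^j)+\Delta_j\big]=v_0-v_N+\sum_{i=1}^N\ell(h,e_i)\le N\big(\phi+b(h)\big).$$
At least one of the $N$ terms satisfies (7). □

### A.2 The Main Theorems

For $s\in\mathcal Z^n$, let $g_{s,w}$ be the function (6) with $b=B(s,\cdot)$. For $T\in\mathcal Z^N$, define
$$\Phi_s(T)=\sup_h\,[F(T,h)-B(s,h)],\qquad \phi_s(Q)=\mathbb E_{T\sim Q^N}\Phi_s(T).$$
Changing one entry of $T$ changes $\Phi_s(T)$ by at most $1/N$.

*Proof of Theorem 3.1.* (a) Let $\mathcal G=\{g_{s,w}:s\in\mathcal Z^n,\ w\in\mathcal Z^{N-1}\}$, which has the stated size. By Lemma B.2, $\phi_S(P)\le\varepsilon_N$ with probability at least $1-\delta_N$. On this event, apply Theorem 4.1 with $Q=P$, $Y=\mathcal Z$ and $b=B(S,\cdot)$. The resulting function lies in $\operatorname{conv}\mathcal G$, which proves (4).

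By Lemma B.1(i), with probability at least $1-\beta$ we have $R_{\mathcal G}(S^+,h)\le R_{\mathcal G}(P,h)+r_1$ for all $h$. A union bound gives (5).

(b) Let $J=\lceil(D+1)/(2\eta^2)\rceil$. For each average $g'$ of $J$ elements of $\mathcal G$, repetitions allowed, partition $\mathcal Z$ by the value of $\lfloor g'/\eta\rfloor$. These partitions form $\Pi$. There are at most $|\mathcal G|^J$ of them, and each has at most $1+1/\eta$ areas.

Fix $h$, and let $g\in\operatorname{conv}\mathcal G$ attain $R_{\mathcal G}(P,h)$. Draw $J$ elements independently according to the mixture weights of $g$. Since $2|\mathcal Z|e^{-2J\eta^2}<1$, Hoeffding's inequality shows that some outcome has an average $g'$ with $\|g'-g\|_\infty\le\eta$. If $z$ and $z'$ lie in the same area of its partition, then
$$\ell(h,z')\le g(z')+\Delta(h,g)\le g(z)+\Delta(h,g)+3\eta.$$
Take the supremum over $z'$ and then the expectation over $z\sim P$ to get
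$$\sum_iP(\mathcal Z_i)\sup_{z\in\mathcal Z_i}\ell(h,z)\le R_{\mathcal G}(P,h)+3\eta.$$
Combining this with (4) and Lemma B.1(ii) finishes the proof. □

*Proof of Theorem 3.2.* Write $S^+=(z_i)_{i\le m}$ and $S'=(z_i')_{i\le m}$. Let $\mathcal G(S^+,S')$ consist of all $g_{s,w}$ such that $s_i\in\{z_i,z_i'\}$ for $i\le n$ and $w$ is a multiset of $N-1$ points from the two samples. This assignment is invariant under swaps. Its size is at most
$$2^n\binom{2m+N}{N}\le(6em/N)^N\le e^L.$$

Let $\hat P$ be the empirical distribution of $S^+$. For any $S'$ and $h$, apply Theorem 4.1 with $Q=\hat P$, with $Y$ the set of points of $S'$, and with $b=B(S,\cdot)$. The resulting function lies in $\operatorname{conv}\mathcal G(S^+,S')$. Hence, for all $h$,
$$B_{\rm pair}(S^+,h)\le B(S,h)+\phi_S(\hat P)+r_3+m^{-1/2}.\tag{8}$$

It remains to compare $\phi_S(\hat P)$ with $\phi_S(P)$. Generate $T\sim\hat P^N$ from $N$ independent uniform indices in $\{1,\dots,m\}$. Replace an entry by a fresh point from $P$ whenever its index is at most $n$ or repeats an earlier index. Conditionally on $S$, the modified tuple has law $P^N$. Each entry is replaced with probability at most $2N/m$, so
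$$\mathbb E[\phi_S(\hat P)\mid S]\le\phi_S(P)+2N/m.$$

Changing one point $z_i$ with $i>n$ changes $\phi_S(\hat P)$ by at most $1/m$, because its index is drawn $N/m$ times on average. McDiarmid's inequality and Lemma B.2 now give, with probability at least $1-\delta_N-\beta$,
$$\phi_S(\hat P)\le\varepsilon_N+\frac{2N}m+\sqrt{\frac{\ln(1/\beta)}{2m}}.$$
The last term is at most $r_3/2$. Since $r_3\ge2\sqrt{N/m}$, we also have $2N/m\le r_3$ and $m^{-1/2}\le r_3/2$. Substituting into (8) proves the theorem. □

*Proof of Theorem 3.3.* For the first inequality, take a dictionary that attains $C(\mathcal A,\varepsilon)$ and use (1) with $\beta=0.1$. At the stated sample size, $r_1\le\varepsilon/2$. For $(P,h)\in\mathcal A$, Lemma B.1(i) shows that, with probability at least $0.9$,
$$B_{\mathcal G}(S^+,h)\le R_{\mathcal G}(P,h)+2r_1\le F(P,h)+2\varepsilon.$$

For the second inequality, let $B$ attain $n=n(\mathcal A,\varepsilon)$. Apply Theorem 3.1 with $N=\lceil(n+2/\varepsilon)^2\rceil$, so that $\varepsilon_N\le\varepsilon$ and $\delta_N\le0.2$. Fix $(P,h)\in\mathcal A$. The event (4) has probability at least $0.8$, so it intersects the event $B(S,h)\le F(P,h)+\varepsilon$. Any sample in the intersection shows that $R_{\mathcal G}(P,h)\le F(P,h)+2\varepsilon$. Finally, $n+N-1\le2(n+2/\varepsilon)^2$. □

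*Proof of Corollary 1.* Let $g$ attain $R_{\mathcal G}(P,h)$. The function $x=g+\Delta(h,g)-\ell(h,\cdot)$ is nonnegative, and $F(P,x)\le\varepsilon+\varepsilon_N$. For every distribution $Q$,
$$0\le R_{\mathcal G}(Q,h)-F(Q,h)\le F(Q,x).$$
Take $Q=P_i$ and average over $i$, or take $Q=P'$. □

### A.3 The Lower Bound

*Proof of Theorem 5.1.* The assumptions imply $n>110$ and $n\le K\le n^2$.

Let $\mathcal Z=\{1,\dots,K\}\times\mathbb F_q^2$, whose areas are the $K$ planes, and let $P$ be uniform. Fix a set of $\sigma=\lceil\sqrt q\rceil$ slopes in $\mathbb F_q$. Call a line $y=ax+t$ *admissible* if $a$ is one of these slopes. A model $h=(\Lambda_1,\dots,\Lambda_K)$ consists of one admissible line in each area. Its loss is 1 on these lines and 0 elsewhere.

Two sample entries *collide* if they lie in the same area and on a common admissible line. Set $B(S,h)=1/4$ if $S$ has no collision, and $B(S,h)=1$ otherwise.

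**Step 1: validity.** Let $Q$ be any distribution. If $F(Q,h)\le1/4$ for all $h$, the bound never fails. Otherwise, fix a model whose lines have $Q$-masses $p_1,\dots,p_K$ with $\sum_kp_k>1/4$. The bound can fail only if each of these lines contains at most one sample entry.

Multinomial counts satisfy $\Pr(n_k\le1\text{ for all }k)\le\prod_k\Pr(n_k\le1)$ (Mallows, 1968). With $\psi(x)=x-\ln(1+x)$,
$$\Pr(n_k\le1)=(1-p_k)^{n-1}\big(1+(n-1)p_k\big)\le e^{-\psi((n-1)p_k)}.$$
The function $\psi$ is convex and increasing on $[0,\infty)$, and $\psi(x)\ge2x^2/5$ on $[0,1/4]$. The failure probability is therefore at most
$$\exp\Big(-K\psi\Big(\frac{n-1}{4K}\Big)\Big)\le\exp\Big(-\frac{n^2}{160K}\Big)\le\delta.$$

**Step 2: part (a).** Under $P$, a given pair collides with probability at most $\sigma/(Kq)$. The probability of any collision is thus at most $n^2\sigma/(2Kq)\le n/\sqrt q\le1/n$.

**Step 3: part (b).** Fix $g:\mathcal Z\to[0,1]$. Let $X_k(g,h)$ be the average of $g$ on $\Lambda_k$ minus its average on area $k$. For a uniformly random model, these variables are independent, have mean zero, and are at most 1.

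For a uniform point $(x,y)$ and slopes $a\ne a'$, the intercepts $y-ax$ and $y-a'x$ are independent. So the centered conditional expectations of $g$ given the $\sigma$ intercepts are projections onto mutually orthogonal subspaces. Their squared norms sum to at most the variance of $g$ on the area, which is at most $1/4$. Hence $\mathbb E X_k^2\le1/(4\sigma)$.

Put $\lambda=\ln\sigma$. For $x\le1$ we have $e^{\lambda x}\le1+\lambda x+e^\lambda x^2$, so $\mathbb E e^{\lambda X_k}\le e^{1/4}$. Multiplying over $k$ and averaging over $g\sim\pi$ shows that some model $h$ satisfies
$$\mathbb E_{g\sim\pi}\exp\Big(\lambda\sum_kX_k(g,h)\Big)\le e^{K/4}.$$
By the Donsker–Varadhan inequality and linearity of $X_k$ in $g$, every $\rho$ satisfies
$$\lambda\sum_kX_k(g_\rho,h)\le\mathrm{KL}(\rho\|\pi)+K/4.$$
On the lines of $h$ we have $g_\rho\ge1-\Delta(h,g_\rho)$. For the posteriors in the statement, this gives
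$$\sum_kX_k(g_\rho,h)\ge K\big(1-\Delta(h,g_\rho)-F(P,g_\rho)\big)\ge K/4.$$
Thus $\mathrm{KL}(\rho\|\pi)\ge K(\lambda-1)/4$. Since $\ln q\ge10$, we have $\lambda-1\ge0.4\ln q$. Also $D=\ln K+2\ln q\le2.5\ln q$. Together these give $\mathrm{KL}(\rho\|\pi)\ge KD/25$.

**Step 4: part (c).** Let $S'\sim P^m$ be independent of $S^+$. The expected number of its entries that fall in an area occupied by an earlier entry is at most $m^2/(2K)\le m/40$. By Markov's inequality, $S'$ occupies more than $3m/4$ areas with probability at least $0.9$. Choosing a line through one entry in each occupied area gives a model with $F(S',h)>3/4$. Lemma B.1(iii) completes the proof. □

## B Supporting Lemmas

**Lemma B.1.** *The bounds (1), (2) and (3) are $\beta$-valid. Moreover, for $S^+\sim P^m$:*

*(i) With probability at least $1-\beta$, $F(P,g)\le F(S^+,g)+r_1$ for all $g\in\operatorname{conv}\mathcal G$. The same holds with $P$ and $S^+$ exchanged.*

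*(ii) Statement (i) holds with $r_2$ for all $[0,1]$-valued functions that are constant on the areas of some partition in $\Pi$.*

*(iii) If $S'\sim P^m$ is independent of $S^+$, then with probability at least $1-\beta/2$, $F(S',h)\le B_{\rm pair}(S^+,h)-m^{-1/2}$ for all $h$.*

*Proof.* Hoeffding's inequality and a union bound give (i) on $\mathcal G$, and linearity extends it to the convex hull. For (ii), apply (i) to the indicators of unions of areas, of which there are at most $2^K|\Pi|$. The validity of (1) and (2) follows because the envelopes lie above the loss.

For (iii), condition on the unordered pairs $\{z_i,z_i'\}$. This fixes the dictionary. For each $g$ in it, $F(S',g)-F(S^+,g)$ is an average of independent symmetric variables in $[-1,1]$. So it exceeds $r_3$ with probability at most $e^{-mr_3^2/2}=e^{-L}\beta/2$. Outside the union of these events, every $g$ in the convex hull and every $h$ satisfy
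$$F(S',h)\le F(S^+,g)+r_3+\max_{z\in S'}\big(\ell(h,z)-g(z)\big).$$
This proves (iii).

Finally, suppose that (3) fails at $S^+$ for some model $h$. By Chebyshev's inequality, $F(S',h)\ge F(P,h)-m^{-1/2}$ with conditional probability at least $1/2$, and then the event in (iii) fails. Hence (3) fails with probability at most $\beta$. □

**Lemma B.2.** *Let $B$ be $\delta$-valid, and let $S\sim P^n$ and $T\sim P^N$ be independent. Then*
$$\Pr\big(\Phi_S(T)>n/N\big)\le\delta e^{n^2/(2N)},\qquad \Pr\big(\phi_S(P)>\varepsilon_N\big)\le\delta_N.$$

*Proof.* Draw $U\sim P^{n+N}$ and, independently, a tuple $I$ of $n$ i.i.d. uniform indices in $\{1,\dots,n+N\}$. Given $U$, the subsample $U_I$ is i.i.d. from the empirical distribution of $U$. Validity for that distribution gives
$$\Pr\big(\exists h:\ F(U,h)>B(U_I,h)\big)\le\delta.$$
The indices are distinct with probability
$$\prod_{j<n}\Big(1-\frac j{n+N}\Big)\ge\prod_{j<n}e^{-j/N}\ge e^{-n^2/(2N)}.$$
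Given distinct indices, $U_I$ and the remaining points have the law of $(S,T)$. The average loss on the joined sample is at least $F(T,h)-n/N$. This proves the first inequality.

Now fix $s$ with $\phi_s(P)>n/N+N^{-1/2}$. McDiarmid's inequality gives $\Pr_T(\Phi_s(T)\le n/N)\le e^{-2}$. Therefore
$$(1-e^{-2})\Pr\big(\phi_S(P)>\varepsilon_N\big)\le\delta e^{n^2/(2N)},$$
and $1/(1-e^{-2})<1.2$. □

## C Rate of Convergence

On a countable space, some valid bound always converges to the test error. Enumerate $\mathcal Z$ and use (2) with a single partition, whose areas are the first $\lfloor\sqrt m\rfloor$ points and the remainder. This convergence can be slow. TEB derives polynomial rates for balanced partitions with no restriction on the model, so it is natural to ask when a rate is possible.

Let $\tau_n>0$ with $\tau_n\to0$. A sequence of $0.1$-valid bounds $B_n$ *converges at rate $\tau_n$* if, for every $P$ and $h$, there is a constant $c$ such that
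$$\Pr_{S\sim P^n}\big(B_n(S,h)\le F(P,h)+c\tau_n\big)\ge0.9\quad\text{for all }n.\tag{9}$$
The constant may depend on both the distribution and the model.

**Theorem C.1.** *For a loss with values in $\{0,1\}$, the following are equivalent.*

1. *Some sequence of valid bounds converges at some rate.*
2. *The loss class is a countable union of classes of finite VC dimension.*
3. *Some sequence of valid bounds converges at rate $n^{-1/2}$, with constants that do not depend on $P$.*

Condition 2 is the condition of Benedek & Itai (1994) for nonuniform learnability. The theorem shows that letting the constants depend on the distribution brings in no further class.

*Proof.* Statement 3 clearly implies statement 1.

**From 2 to 3.** Let $\mathcal H=\bigcup_j\mathcal H_j$, with VC dimensions $d_j$. For a class of VC dimension $d$ and $\beta\le1/2$, the uniform deviation is at most $c_0\sqrt{(d+\ln(1/\beta))/n}$ with probability at least $1-\beta$, where $c_0$ is universal (Talagrand, 1994). Let $j$ be the least index with $h\in\mathcal H_j$, and set
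$$B_n(S,h)=F(S,h)+c_0\sqrt{\frac{d_j+\ln(10j(j+1))}n}.$$
A union bound over $j$ gives both validity and (9).

**From 1 to 2.** Fix $h$. For each integer $c\ge1$, the set of distributions satisfying (9) is closed in $\ell_1$. Indeed, suppose $P_k\to P$ within this set. For each $n$ and $t>0$, convergence of $P_k^n$ in total variation gives $P^n(B_n(S,h)\le F(P,h)+c\tau_n+t)\ge0.9$, and we let $t\downarrow0$.

These closed sets cover the complete metric space of all distributions. By Baire's theorem, one of them has nonempty interior. So there are an integer $c$, a rational $\eta\in(0,1)$ and a finitely supported $P_0$ with rational weights such that (9) holds for $(1-\eta)P_0+\eta Q$, for every $Q$.

Group the models by the triple $(c,\eta,P_0)$. There are countably many groups, so it suffices to show that each has finite VC dimension. Suppose that some group does not, and let $A$ be the support of its $P_0$.

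Choose $n$ with $c\tau_n\le\eta/4$. For $N\ge\max\{n^2,4n/\eta\}$, take a set $Y$ of $10N$ points that is disjoint from $A$ and shattered by the group. Let $Q$ be uniform on $Y$, and let $P=(1-\eta)P_0+\eta Q$. Draw $T\sim P^N$, with empirical distribution $P_T$.

The law of the frequencies on $A$ does not depend on $Y$. We may therefore take $N$ so large that
$$\sum_{z\in A}|P_T(z)-P(z)|\le\eta/20$$
with probability at least $0.9$. On this event, $P_T(Y)\ge\eta-\eta/20$.

Let $h_T$ be a model in the group whose loss on $Y$ is 1 exactly at the points of $T$. On the same event,
$$F(T,h_T)-F(P,h_T)\ge\Big(\eta-\frac\eta{20}\Big)-\frac\eta{20}-\frac\eta{10}=0.8\,\eta.$$

Now draw $S\sim P^n$ independently of $T$. By (9), $B_n(S,h_T)\le F(P,h_T)+\eta/4$ with probability at least $0.9$. Hence $\Phi_S(T)\ge0.55\,\eta>n/N$ with probability at least $0.8$. But Lemma B.2 bounds this probability by $0.1e^{1/2}<0.2$, a contradiction. □
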